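# Parameter-Free Locally Private Subgradient Descent with Undisclosed Privacy Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex risk minimization from noisy subgradients when every user picks a level $\epsilon$ of local differential privacy and does not disclose it. Existing parameter-free guarantees either need the noise level or scale with $\mathbb E[\epsilon^{-2}]$, so a few cautious users can spoil the rate. We determine how far this can be improved. If Gaussian noise is added to unmodified subgradients, the dependence on $\mathbb E[\epsilon^{-2}]$ is asymptotically unavoidable for every distribution of levels. The obstruction disappears if users first round their subgradients to the unit sphere. For the Laplace mechanism, we then find the minimax rate for every distribution of levels, up to universal constants, and attain it up to the usual logarithmic factor with nothing to tune. In the worst case, not knowing the levels of $T$ users multiplies the error by $\Theta(T^{1/8})$ in dimension one, by $\Theta(\sqrt{\ln T})$ in dimension two, and by $\Theta(1)$ in all higher dimensions.

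## 1 Introduction

We want to minimize a convex risk $R(w)=\mathbb E_{x\sim\rho_X}[\ell(w,x)]$ over $\mathbb R^d$, using one privatized subgradient from each of $T$ users. Suppose that all users add Laplace noise with the same known privacy level $\epsilon$. Then the algorithm BANCO of Jun and Orabona (2019a,b) has excess risk $\tilde O(d\|w^\star\|/(\epsilon\sqrt T))$ and needs no learning rate. Its authors asked whether knowledge of the noise can also be dropped, and whether the bound can adapt to the observed squared norms.

Van der Hoeven (2019) obtained both properties, even when each user chooses a level $\epsilon_t$ without disclosing it. For levels drawn from a distribution $\mu$, the resulting rate is $\tilde O(d\|w^\star\|\sqrt{\mathbb E[\epsilon^{-2}]/T})$. A learner who saw the levels could do much better. Weighting report $t$ by $\epsilon_t^2$ replaces $\mathbb E[\epsilon^{-2}]$ with $1/\mathbb E[\epsilon^2]$. For levels uniform on $(0,1]$, the first quantity is infinite and the second is $3$.

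It is natural to try to close this gap by discounting large reports. However, the weight then depends on the subgradient, which biases the update. We show that for Gaussian noise this difficulty is fundamental: as $T\to\infty$, no processing of the reports avoids the dependence on $\mathbb E[\epsilon^{-2}]$ (Theorem 10).

One extra coin flip per user removes the bias. If the subgradient is randomly rounded to a unit vector before the noise is added, every weighting by the norm of the report preserves the mean direction. For Laplace noise $\xi$, we prove that the optimal rate over solutions of norm at most $D$ is then
$$
D\min\Big\{1,\frac{d}{\sqrt{TJ(\mu)}}\Big\},\qquad J(\mu):=\mathbb E\Big[\big(\mathbb E[\epsilon\mid\|\xi\|]\big)^2\Big].
$$
The lower bound holds even if $\mu$ is known, and the upper bound does not use $\mu$. With public levels, $J$ is replaced by $M:=\mathbb E[\epsilon^2]$. The gap between them depends sharply on the dimension.

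| Dimension | Order of the smallest $J$ given $M$ | Worst-case cost of undisclosed levels |
|---|---|---|
| $d=1$ | $M^{4/3}$ | $\Theta(T^{1/8})$ |
| $d=2$ | $M/\ln(e/M)$ | $\Theta(\sqrt{\ln T})$ |
| $d\ge3$ | $M$ | $\Theta(1)$ |

Section 2 gives the setting, Section 3 the algorithm, and Section 4 the lower bounds. Section 5 lists what remains open.

**Related work.** Song et al. (2015) study SGD with heterogeneous but known noise. Zhang and Cutkosky (2022) give high-probability parameter-free bounds under a known moment bound. Carmon and Hinder (2024) show that an unknown $\|w^\star\|$ costs a square-root logarithmic factor in expectation, even without privacy.

Transforming gradients by the score of the noise goes back to Polyak and Tsypkin (1979); see also Jakovetić et al. (2023). Such analyses typically require the whole gradient error to be symmetric, whereas our sampling error can be skewed and can change with the query.

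The closest statistical problem is estimating the common center of samples with unknown, unequal variances (Chierichetti et al., 2014). Our example for $d=1$ is a Laplace version of the construction of Liang and Yuan (2020). Compton and Valiant (2024) nearly match the known-variance error for $d\ge2$, up to polylogarithmic factors. Adaptation to the Fisher information of a symmetric location model is due to Stone (1975), with finite-sample results by Gupta et al. (2023). Our results concern general convex losses, and they are sharp enough to separate $d=2$ from $d=3$.

We use several known tools. The rounding is the first step of a mechanism of Duchi et al. (2018). For $d\ge3$ we use a regularized form of the vector field of James and Stein (1961), and for $d\le2$ we use score matching (Hyvärinen, 2005). As in BANCO, the online learner combines the reduction of Cutkosky and Orabona (2018) with a potential of Koolen and van Erven (2015). Theorem 8 follows the Assouad arguments of Duchi et al. (2018) and Acharya et al. (2023). The extrapolation in Theorem 10 is related to moment matching (Lepski et al., 1999).

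## 2 Problem Definition and Preliminaries

Norms are Euclidean and $T\ge2$. The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ means equality up to such constants. We write $\mathbb E_t$ for expectation given everything before round $t$.

**Locally private protocols.** The learner controls how data are encoded, and the user controls the noise.

**Definition 1 (Protocol).** In round $t$, the learner uses the earlier reports to choose a randomized map from data to the unit ball. User $t$ applies it to $x_t$, obtains $y_t$, and reports $\hat g_t=y_t+\xi_t$. After $T$ rounds the learner outputs $\bar w$. The protocol is *plain* if the learner only chooses a point $w_t$, and $y_t$ is a negative subgradient $h_t\in-\partial\ell(w_t,x_t)$.

Laplace noise of level $\epsilon$ has density proportional to $e^{-\epsilon\|z\|/2}$. Changing $x_t$ changes the density of the report by a factor of at most $e^\epsilon$, so the report is $\epsilon$-locally differentially private. The level is not announced, but we do not require it to be formally protected. The norm of the noise is Gamma distributed with shape $d$ and rate $\epsilon/2$, so its second moment is $4d(d+1)/\epsilon^2$.

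**Assumptions.** The loss is convex and $1$-Lipschitz in $w$, and the data are i.i.d. Hence $g_t:=\mathbb E_th_t\in-\partial R(w_t)$. The noises are independent of each other, of the data, and of all other randomness. Unless stated otherwise, they are Laplace with i.i.d. levels from a distribution $\mu$ on $(0,1]$.

Let $\mathcal E_T(\mu,D)$ be the minimax expected excess risk over problems with a minimizer of norm at most $D$, for protocols that know $\mu$ and $D$. Define $\mathcal E^{\rm pub}_T(\mu,D)$ in the same way, with $\epsilon_t$ attached to each report.

**The pooled noise.** The marginal density of $\xi_t$ is $p(z)\propto\int\epsilon^de^{-\epsilon\|z\|/2}\,d\mu(\epsilon)$. Put $\eta(r)=\mathbb E[\epsilon\mid\|\xi\|=r]$. We identify a function of $\|z\|$ with its radial profile, so $J=\int\eta^2p\le M$. Differentiation gives
$$
\nabla p(z)=-\tfrac12\eta(z)p(z)\frac z{\|z\|},\qquad \eta'(r)=-\tfrac12\operatorname{Var}(\epsilon\mid\|\xi\|=r)\le0. \tag{1}
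$$
Thus $p$ has Fisher information matrix $\frac J{4d}I$. Both $p$ and $\eta p$ are positive mixtures of the functions $e^{-\epsilon\|z\|/2}$ with $\epsilon\le1$. Therefore
$$
\frac{p(z-y)}{p(z)},\ \ \frac{(\eta p)(z-y)}{(\eta p)(z)}\ \in\ \big[e^{-\|y\|/2},e^{\|y\|/2}\big]. \tag{2}
$$

## 3 Parameter-free Stochastic Optimization with Undisclosed Noise

A *radial map* is a function $\phi(z)=\psi(\|z\|)z/\|z\|$ with $0\le\psi\le1$. Our algorithm passes each report through such a map and then learns a direction and a magnitude.

For $d\ge3$ the map is fixed:
$$
\phi(z)=\omega(z)z,\qquad\omega(z)=\frac1{1+\|z\|^2}. \tag{3}
$$
For $d\le2$ it is fitted to the first half of the reports. For $j\ge1$, let $\psi_j(r)=(1-|2^{1-j}r-3|)_+^2$, which is supported on $[2^j,2^{j+1}]$, and let $\phi_j$ be its radial map. Let $\hat a_j$ and $\hat b_j$ be the sample means of $\operatorname{div}\phi_j(\hat g_t)$ and $\psi_j(\|\hat g_t\|)$. We set
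$$
\phi=\sum_{j\ge1}\hat\theta_j\phi_j,\qquad\hat\theta_j\in\arg\max_{0\le\theta\le2^{-j}}\big(2\theta\hat a_j-\theta^2\hat b_j\big), \tag{4}
$$
with $\hat\theta_j=0$ if no report lies in the $j$-th shell.

**Algorithm 1.**

*User, given a query $w_t$.* Compute $h_t$. Set $y_t=\pm h_t/\|h_t\|$ with probabilities $(1\pm\|h_t\|)/2$, using any fixed unit direction if $h_t=0$. Report $y_t+\xi_t$.

*Learner.*

1. If $d\ge3$, use (3) and set $n=T$. Otherwise, query $\lfloor T/2\rfloor$ users at the origin, use (4), and renumber the remaining $n=\lceil T/2\rceil$ users.
2. Set $q_1=0$ and $S_0=Q_0=0$.
3. For $t=1,\dots,n$:
   - Set $m_t=\frac2T\int_0^{1/2}\beta\exp(\beta S_{t-1}-\beta^2Q_{t-1})\,d\beta$.
   - Query $w_t=m_tq_t$ and compute $v_t=\phi(\hat g_t)$.
   - Set $S_t=S_{t-1}+\langle v_t,q_t\rangle$ and $Q_t=Q_{t-1}+\|v_t\|^2$.
   - Let $q_{t+1}$ be the projection of $q_t+v_t/\sqrt{Q_t}$ onto the unit ball, with $0/0=0$.
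4. Return $\bar w=\frac1n\sum_tw_t$.

The *known-radius variant* uses $m_t=D$ instead. For a comparator $u$, write $L=\ln(e+\|u\|T^2)$.

**Theorem 2.** For every $d$, $\mu$ and $u\in\mathbb R^d$, Algorithm 1 satisfies
$$
\mathbb E R(\bar w)-R(u)\le C\left(\frac{d\|u\|}{\sqrt{TJ(\mu)}}\sqrt L+\frac1T\right).
$$
For $\|u\|\le D$, the known-radius variant has error at most $CdD/\sqrt{TJ(\mu)}$.

If all users have level $\epsilon$, then $J=\epsilon^2$, and we recover the rate of BANCO apart from the argument of the logarithm.

For $d\ge3$, users may also choose different types of noise and arrive in any fixed order. Call a noise *admissible* if it is zero or has a density that is a nonincreasing function of the norm. No moments are required.

**Theorem 3.** Let $d\ge3$, let $\xi_1,\dots,\xi_T$ have arbitrary admissible laws, and put $H=\sum_t\mathbb E[(1+\|\xi_t\|^2)^{-1}]$. Change the output of Algorithm 1 to
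$$
\bar w=\frac{\sum_t\omega(\hat g_t)w_t}{1+\sum_t\omega(\hat g_t)}.
$$
If $u$ minimizes $R$, then
$$
\mathbb E R(\bar w)-R(u)\le C\left(\|u\|\sqrt{\frac LH}+\frac{\|u\|L+1/T}{H}\right).
$$
If also $\|u\|\le D$, the known-radius variant has error at most $CD/\sqrt H$.

Thus the arithmetic mean of $1+\|\xi_t\|^2$ in earlier bounds is replaced by its harmonic mean. For Laplace noise with fixed levels $\epsilon_t\le1$, Jensen's inequality gives
$$
\mathbb E\,\omega(\xi_t)\ge\frac{\epsilon_t^2}{\epsilon_t^2+4d(d+1)}\ge\frac{\epsilon_t^2}{9d^2}. \tag{5}
$$
The leading term is then $\tilde O\big(d\|u\|/\sqrt{\sum_t\epsilon_t^2}\big)$. Theorem 8 will show that knowing all the levels cannot improve on this.

### 3.1 Proofs

The first lemma explains the role of rounding.

**Lemma 4.** Let $\xi$ be admissible, $\phi$ radial, and $y$ a unit vector. The law of $\|y+\xi\|$ does not depend on $y$, and $\mathbb E\phi(y+\xi)=\kappa(\phi)y$ for a constant $\kappa(\phi)\ge0$. If $\phi$ is Lipschitz, then
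$$
\kappa(\phi)=\tfrac1d\,\mathbb E\operatorname{div}\phi(\zeta+\xi),
$$
where $\zeta$ is uniform on the unit ball and independent of $\xi$.

*Proof.* Rotation invariance gives the first claim. It also shows that $\Phi(y)=\mathbb E\phi(y+\xi)$ commutes with orthogonal maps, so $\Phi(y)=\kappa y$ on the sphere.

If $\langle z,y\rangle>0$, then $z$ is closer to $y$ than its reflection across $y^\perp$, and so has at least as much density under $y+\xi$. Pairing these points gives $\kappa\ge0$. The case $\xi=0$ is immediate.

Finally, apply the divergence theorem to $\Phi$ on the unit ball, whose surface area is $d$ times its volume. ∎

Since $\mathbb E_ty_t=g_t$, the lemma gives $\mathbb E_tv_t=\kappa(\phi)g_t$ exactly. It also shows that $\|\hat g_t\|$ is independent of the past. In particular, $V(\phi):=\mathbb E_t\|v_t\|^2$ depends only on $\phi$ and the noise law.

**Lemma 5.** For any vectors with $\|v_t\|\le1$ and any $u$, the iterates satisfy
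$$
\sum_{t=1}^n\langle v_t,u-w_t\rangle\le\frac1T+13\|u\|\sqrt{LQ_n}+16\|u\|L.
$$
For the known-radius variant and $\|u\|\le D$, the sum is at most $3D\sqrt{Q_n}$, even for unbounded $v_t$.

*Proof.* The standard analysis of projected gradient ascent gives, for $\|q\|\le1$,
$$
\sum_t\langle v_t,q-q_t\rangle\le2\sqrt{Q_n}+\frac12\sum_t\frac{\|v_t\|^2}{\sqrt{Q_t}}\le3\sqrt{Q_n}.
$$
This proves the second claim.

For the first, put $W_t=\frac2T\int_0^{1/2}e^{\beta S_t-\beta^2Q_t}d\beta$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$,
$$
W_t\le W_{t-1}+\langle v_t,w_t\rangle,\qquad W_0=1/T,\qquad\|w_t\|\le W_{t-1}/2. \tag{6}
$$
With $U=\|u\|$, the regret is therefore at most $1/T+3U\sqrt{Q_n}+US_n-W_n$. We may assume $U,S_n>0$.

Take $\beta_0=\min\{1/2,\sqrt{L/Q_n}\}$ and restrict the integral to $[\beta_0/2,\beta_0]$. Using $e^x\ge\lambda(x-\ln\lambda)$ with $\lambda=2UT/\beta_0^2$, we get
$$
W_n\ge\frac{\beta_0}Te^{\beta_0S_n/2-\beta_0^2Q_n}\ge US_n-2U\beta_0Q_n-\frac{2U}{\beta_0}\ln\frac{2UT}{\beta_0^2}.
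$$
The logarithm is at most $\ln(8UT^2)\le4L$, and $1/\beta_0\le2+\sqrt{Q_n/L}$. Substitution finishes the proof. ∎

It remains to show that our maps have large $\kappa$ and small $V$.

**Lemma 6.** Let $d\ge3$, let $\xi$ be admissible, and put $\bar\omega=\mathbb E\,\omega(\xi)$. For the map (3) and any unit vector $y$,
$$
\kappa\ge\bar\omega/9,\qquad\bar\omega/3\le\mathbb E\,\omega(y+\xi)\le3\bar\omega,\qquad V\le\mathbb E\,\omega(y+\xi)\le27\kappa.
$$

*Proof.* We have $\|\phi\|^2\le\omega$ and $\operatorname{div}\phi=d\omega-2\|z\|^2\omega^2\ge(d-2)\omega$. A shift of length at most $1$ changes $\omega$ by a factor of at most $3$. Apply Lemma 4 and $(d-2)/d\ge1/3$. ∎

For the pooled Laplace noise, call $\phi$ *good* if $\kappa\ge c_0J/d^2$ and $V\le27\kappa$, where $c_0$ is a sufficiently small universal constant. By Lemma 6, (5) and $J\le M$, the map (3) is good for $d\ge3$.

**Lemma 7.** For $d\le2$, the map (4) is good with probability at least $1-C/(TJ)$.

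*Proof.* Put $a_j=\mathbb E\hat a_j$, $b_j=\mathbb E\hat b_j>0$ and $G_j(\theta)=2\theta a_j-\theta^2b_j$. Let $\theta_j^*$ maximize $G_j$ on $[0,2^{-j}]$, and set $G^*=\sum_jG_j(\theta_j^*)$.

*A large objective gives a good map.* Let $I_j=\int\psi_j\eta p$. For $\|y\|\le1$, integration by parts and (1) give
$$
\mathbb E\operatorname{div}\phi_j(y+\xi)=\frac12\int\psi_j(z)\,(\eta p)(z-y)\cos\angle(z,z-y)\,dz\ \in\ [I_j/4,\,I_j].
$$
Here we used (2), and that the cosine is at least $\sqrt3/2$ when $\|z\|\ge2$. Hence $a_j\in[I_j/4,I_j]$, and Lemma 4 gives $\kappa(\phi_j)\ge a_j/8$. The shells have disjoint interiors, so
$$
\kappa(\phi)\ge\tfrac18\sum_j\hat\theta_ja_j,\qquad V(\phi)\le\sum_j\hat\theta_j^2b_j.
$$
Thus $16\kappa-V\ge\sum_jG_j(\hat\theta_j)$. It suffices to show that the last sum is at least $cJ$ with the stated probability.

*The optimum is at least $cJ$.* By (1),
$$
(r^d\eta^2p)'\le r^{d-1}\eta^2p\,(d-r\eta/2).
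$$
The function $r^d\eta^2p$ is nonnegative and vanishes at zero. Integration therefore gives $\int\|z\|\eta^3p\le2dJ\le4J$. So the region $\{\|z\|\eta\le8\}$ carries at least half of $\int\eta^2p$. With $\bar\eta(r)=\min\{\eta(r),1/r\}$, it follows that $\int\bar\eta^2p\ge J/128$.

Let $P_j=\int\psi_jp$. Monotonicity of $\eta$ gives $a_j\ge\bar\eta(2^{j+1})P_j/4$, and (2) gives $b_j\le2P_j$. The feasible choice $\theta=\bar\eta(2^{j+1})/8$ yields
$$
G_j(\theta_j^*)\ge\frac{\bar\eta(2^{j+1})^2P_j}{32}\ge c\,2^{jd}\,(\bar\eta^2p)(2^{j+1}).
$$
As $\bar\eta^2p$ is nonincreasing, this is at least a constant times its integral over $2^{j+1}\le\|z\|\le2^{j+2}$. The term $j=1$ also controls the integral over $\|z\|\le4$, because there $p\le e^2p(4)$ and $\eta\le e^2\eta(4)\le4e^2\bar\eta(4)$. Summing gives $G^*\ge cJ$.

*The estimation error is $O(1/T)$.* Put $e_j=G_j(\theta_j^*)-G_j(\hat\theta_j)\ge0$ and $Z_j=2|\hat a_j-a_j|+2^{1-j}|\hat b_j-b_j|$. Strong concavity and the optimality of $\hat\theta_j$ give
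$$
b_j(\hat\theta_j-\theta_j^*)^2\le e_j\le Z_j|\hat\theta_j-\theta_j^*|,
$$
so $e_j\le Z_j^2/b_j$. Moreover, $\psi_j^2\le\psi_j$ and
$$
|\operatorname{div}\phi_j|=|\psi_j'+(d-1)\psi_j/r|\le5\cdot2^{-j}\sqrt{\psi_j}.
$$
The norms of the reports are i.i.d., so $\mathbb EZ_j^2\le208\cdot4^{-j}b_j/\lfloor T/2\rfloor$. Hence $\mathbb E\sum_je_j\le C/T$. By Markov's inequality, $\sum_je_j\le G^*/2$ except with probability $C/(TJ)$. ∎

**Proof of Theorem 2.** Condition on $\phi$ and let $U=\|u\|$. Convexity and Lemmas 4 and 5 give
$$
\kappa n\big(\mathbb ER(\bar w)-R(u)\big)\le1/T+13U\sqrt{LnV}+16UL. \tag{7}
$$
We first note that the error is at most $U+1/T$ for every $\phi$. If $\kappa n\ge1$, this follows from (7) at the origin and $R(0)\le R(u)+U$. If $\kappa n<1$, then (6) gives $\mathbb EW_t\le(1+\kappa/2)^t/T\le2/T$. Hence $\mathbb E\|\bar w\|\le1/T$, and the same bound follows.

Put $K=TJ/d^2$. If $K\le L$, this already proves the claim. If $K>L$ and $\phi$ is good, (7) bounds the error by $C(U\sqrt{L/K}+1/T)$. Maps that are not good contribute at most $C(U+1/T)/K$ by Lemma 7.

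For the known-radius variant, a good map gives error at most $3D\sqrt{nV}/(\kappa n)\le CD/\sqrt K$. The other maps contribute at most $2D\min\{1,C/K\}$. ∎

**Proof of Theorem 3.** Write $U=\|u\|$, $\omega_t=\omega(\hat g_t)$ and $\Omega=\sum_t\omega_t$. By Lemma 4, each $\omega_t$ is independent of all earlier rounds.

Choose $t_0$ so that the rounds $t\le t_0$ and the rounds $t>t_0$ each contribute at least $H/2-1$ to $H$. Let $\Omega'$ and $\Omega''$ be the corresponding parts of $\Omega$. For $H\ge4$, each is a sum of independent $[0,1]$ variables with total mean at least $H/12$. Chernoff's bound gives
$$
\mathbb E(1+\Omega')^{-2}\le C/H^2,\qquad\mathbb E(1+\Omega'')^{-2}\le C/H^2. \tag{8}
$$
These bounds are trivial for $H<4$.

With $\Delta_t=R(w_t)-R(u)\ge0$, convexity gives
$$
R(\bar w)-R(u)\le\frac U{1+\Omega'}+\frac{\sum_{t\le t_0}\omega_t\Delta_t}{1+\Omega''}+\frac{\sum_{t>t_0}\omega_t\Delta_t}{1+\Omega'}. \tag{9}
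$$
Let $\rho_t=\langle v_t,u-w_t\rangle$. Lemmas 5 and 6, with $Q_T\le\Omega$, give
$$
0\le\mathbb E_t[\omega_t\Delta_t]\le27\,\mathbb E_t\rho_t,\qquad\sum_t\rho_t\le B:=1/T+13U\sqrt{L\Omega}+16UL.
$$
By independence and (8), the first two terms of (9) have total expectation at most $C(U+\mathbb EB)/H$.

For the third, put $f=1/(1+\Omega')$. We claim that $\mathbb E[f\rho_t]\ge0$ for $t\le t_0$. The conditional mean of $f$ given the first $t$ rounds is a function $\tilde f(\omega_1,\dots,\omega_t)\in[0,1]$. Given the past, $\tilde fv_t$ is therefore a radial map of $\hat g_t$. By Lemma 4 its mean is a nonnegative multiple of $g_t$. Since $\langle g_t,u-w_t\rangle\ge0$, the claim follows.

The expectation of the third term is consequently at most
$$
27\,\mathbb E\Big[f\sum_{t>t_0}\rho_t\Big]\le27\,\mathbb E[fB]\le\frac CH\sqrt{\mathbb EB^2}.
$$
Now use $\mathbb E\Omega\le3H$. For the known-radius variant, take $B=3D\sqrt\Omega$, and use the trivial bound $2D$ when $H<1$. ∎

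## 4 Lower Bounds

We first show that $J$ is the right quantity for every population of users, however the data are encoded.

**Theorem 8.** Let the Laplace levels be independent with known laws $\mu_1,\dots,\mu_T$ on $(0,1]$, and put $\mathcal J=\sum_tJ(\mu_t)$. For every protocol and $D>0$, there is a problem with $\|w^\star\|=D$ on which
$$
\mathbb ER(\bar w)-R(w^\star)\ge\frac D{48}\min\Big\{1,\frac d{\sqrt{\mathcal J}}\Big\}.
$$
Moreover, for every $\mu$,
$$
\mathcal E_T(\mu,D)\asymp D\min\Big\{1,\frac d{\sqrt{TJ}}\Big\},\qquad\mathcal E_T^{\rm pub}(\mu,D)\asymp D\min\Big\{1,\frac d{\sqrt{TM}}\Big\}.
$$

The cost of undisclosed levels is thus determined by how small $J$ can be relative to $M$.

**Theorem 9.** For $m\in(0,1]$, let $J_d(m)=\inf\{J(\mu):\mathbb E_\mu\epsilon^2\ge m\}$. Then
$$
J_1(m)\asymp m^{4/3},\qquad J_2(m)\asymp\frac m{\ln(e/m)},\qquad\frac{d-2}{d-1}\,m\le J_d(m)\le m\quad(d\ge3).
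$$
Consequently,
$$
\sup_\mu\frac{\mathcal E_T(\mu,D)}{\mathcal E_T^{\rm pub}(\mu,D)}\asymp\begin{cases}T^{1/8},&d=1,\\ \sqrt{\ln T},&d=2,\\ 1,&d\ge3.\end{cases}
$$

Our last result shows that some change to the subgradients is necessary for the guarantee of Theorem 3. It concerns the Gaussian mechanism, which provides approximate local privacy.

**Theorem 10.** Let $\xi_t=N_t/\epsilon_t$, where $N_t\sim\mathcal N(0,I)$ and the levels are i.i.d. from any $\mu$ on $(0,1]$. Let $\mathcal E_T^{\rm plain}(\mu,D)$ be the minimax error of plain protocols that know $\mu$ and $D$. There is $c_d>0$, depending only on $d$, such that
$$
\liminf_{T\to\infty}\sqrt T\,\mathcal E_T^{\rm plain}(\mu,D)\ge c_dD\sqrt{\mathbb E[\epsilon^{-2}]}.
$$
This includes the case where the right side is infinite.

For example, let $d\ge3$, and give half of the users level $1$ and half a small level $a$. Every plain protocol eventually has error $\Omega_d(D/(a\sqrt T))$, as if everyone had level $a$. With rounding, Theorem 3 gives $O(D\sqrt{d/T})$ regardless of $a$.

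The independence of levels and data is also necessary. Without it, users of level $1$ could have zero loss while users of level $a$ carry the whole problem. The first group can be simulated, so for Laplace noise Theorem 8 forces error $cD\min\{1,d/(a\sqrt T)\}$.

### 4.1 Proofs

Theorems 8 and 10 both use the convex, $1$-Lipschitz loss
$$
\ell(w,x)=-\langle x,w\rangle+\tfrac12(\|w\|-D)_+,\qquad\|x\|\le\tfrac12. \tag{10}
$$
Projection onto the ball of radius $D$ does not increase its risk. If $\mathbb Ex\ne0$, a minimizer is $D\,\mathbb Ex/\|\mathbb Ex\|$.

**Proof of Theorem 8.** Put $\alpha=\frac13\min\{1,d/\sqrt{\mathcal J}\}$. For $s\in\{\pm1\}^d$, let $x=X/(2\sqrt d)$, where the $X_i$ are independent signs with means $\alpha s_i$. Then $w^\star=Ds/\sqrt d$. For $\|w\|\le D$,
$$
R(w)-R(w^\star)\ge\frac\alpha{4D}\|w-w^\star\|^2\ge\frac{\alpha D}{4d}\,\#\{i:s_iw_i\le0\}. \tag{11}
$$
By projection, the final bound holds for all $w$.

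Fix a round and its history, and let $p$ and $J$ correspond to $\mu_t$. For $\|y\|\le1$, write $p(z-y)-p(z)=-\int_0^1\langle y,\nabla p(z-\tau y)\rangle d\tau$. Jensen's inequality, (1) and (2) give
$$
\int\frac{(p(z-y)-p(z))^2}{p(z)}\,dz\le\sqrt e\,\frac J{4d}. \tag{12}
$$
Let $f(z\mid x)$ be the density of the report given $x$, and put $f_s=\mathbb E_sf(\cdot\mid x)$. By (2), $f_s\ge p/\sqrt e$.

Let $s^i$ be $s$ with its $i$-th sign flipped. Under $s$, the variables $Z_i=(X_i-\alpha s_i)/\sqrt{1-\alpha^2}$ are centered and orthonormal, and
$$
f_{s^i}(z)-f_s(z)=-\frac{2\alpha s_i}{\sqrt{1-\alpha^2}}\,\mathbb E_s\big[Z_i\,(f(z\mid x)-p(z))\big].
$$
We bound the KL divergence by the $\chi^2$ divergence, and apply Bessel's inequality and then (12). This gives
$$
\sum_i\mathrm{KL}(f_s\|f_{s^i})\le5\sqrt e\,\alpha^2\,\mathbb E_s\int\frac{(f(z\mid x)-p(z))^2}{p(z)}\,dz\le\frac{4\alpha^2J}d.
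$$
By the chain rule, the laws $\mathbb P_s$ of the whole interaction satisfy $\sum_i\mathrm{KL}(\mathbb P_s\|\mathbb P_{s^i})\le4\alpha^2\mathcal J/d$. By Pinsker's inequality, the total variation distance averaged over $i$ is at most $\sqrt2/3<1/2$. For uniform $s$, the count in (11) therefore has expectation at least $d/4$. This gives the lower bound $\alpha D/16$.

The matching upper bound for $\mathcal E_T$ follows from Theorem 2 and the option of returning $0$.

With public levels, condition each round's divergence on $\epsilon_t$. This replaces $J$ by $\epsilon_t^2$, whose mean is $M$, and gives the lower bound for $\mathcal E_T^{\rm pub}$. For the upper bound, run the known-radius updates on $v_t=\epsilon_t^2\hat g_t$. Then $\mathbb E_tv_t=Mg_t$ and $\mathbb E_t\|v_t\|^2\le9d^2M$, so Lemma 5 gives error at most $9dD/\sqrt{TM}$. ∎

**Proof of Theorem 9.** Write $r=\|\xi\|$. For any square-integrable $\psi$, the Cauchy–Schwarz inequality gives
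$$
J\ge\frac{(\mathbb E[\epsilon\,\psi(r)])^2}{\mathbb E\,\psi(r)^2}. \tag{13}
$$
The claimed lower bounds increase with $m$, so it suffices to prove them with $m=M$.

*Dimension $d\ge3$.* The Gamma distribution satisfies
$$
\mathbb E[r^{-1}\mid\epsilon]=\frac\epsilon{2(d-1)},\qquad\mathbb E[r^{-2}\mid\epsilon]=\frac{\epsilon^2}{4(d-1)(d-2)}.
$$
Taking $\psi=1/r$ in (13) gives $J\ge\frac{d-2}{d-1}M$, an instance of Hardy's inequality. A point mass at $\sqrt m$ has $J=m$.

*Dimension one.* Taking $\psi=1$ gives $J\ge(\mathbb E\epsilon)^2$. Since $\mathbb P(r\le1\mid\epsilon)\in[\epsilon/3,\epsilon/2]$, taking $\psi=\mathbf 1\{r\le1\}$ gives $J\ge2M^2/(9\,\mathbb E\epsilon)$. Multiplying the first bound by the square of the second yields $J\ge M^{4/3}/3$.

For the converse we may assume $m\le1/2$, since otherwise a point mass at $1$ suffices. Give level $1$ probability $m$, and level $a=m^{2/3}$ the remaining probability. Let $f_\epsilon(r)=\frac\epsilon2e^{-\epsilon r/2}$. As $\eta(r)\le a+\mathbb P(\epsilon=1\mid r)$,
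$$
J\le2a^2+\frac{2m^2}{1-m}\int_0^\infty\frac{f_1^2}{f_a}\,dr\le2a^2+\frac{4m^2}a=6m^{4/3}.
$$

*Dimension two.* Take $\psi=1/(1+r)$. Jensen's inequality gives $\mathbb E[\psi\mid\epsilon]\ge\epsilon/5$. Splitting the integral at $r=1/\epsilon$ gives
$$
\mathbb E[\psi^2\mid\epsilon]\le\tfrac14\epsilon^2\ln(1+1/\epsilon)+\epsilon^2\le C\epsilon^2\ln(e/\epsilon^2).
$$
By concavity of $x\ln(e/x)$, (13) yields $J\ge cM/\ln(e/M)$.

For the converse we spread the users over $k$ scales. For $1\le j\le k$, give level $2^{j-k}$ probability $j4^{-j}/Z$, where the normalizer $Z$ lies in $[1/4,4/9]$. The second moment is $M_k=4^{-k}k(k+1)/(2Z)$. The substitution $x=2^{-k-1}r$ gives
$$
J=\frac{4^{-k}}Z\int_0^\infty\frac{A(x)^2}{B(x)}\frac{dx}x,\qquad A(x)=\sum_{j\le k}j2^jx\,e^{-2^jx},\qquad B(x)=\sum_{j\le k}je^{-2^jx}.
$$
We bound the integral on three ranges.

- On $(2^{-i-1},2^{-i}]$ with $1\le i\le k$, we have $A\le\sum_jj2^{j-i}e^{-2^{j-i-1}}\le Ci$ and $B\ge i^2/(2e)$. Each such interval contributes $O(1)$.
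- On the same intervals with $i>k$, we have $A\le2k\,2^{k-i}$ and $B\ge k^2/(2e)$. Together they contribute $O(1)$.
- For $x>1/2$, Cauchy–Schwarz gives $A^2/B\le\sum_jj(2^jx)^2e^{-2^jx}$. This range contributes at most $\sum_jj\int_{2^{j-1}}^\infty ye^{-y}dy=O(1)$.

Hence $J\le Ck4^{-k}\le CM_k/k$. Since $M_1=1$ and $M_k\to0$, there is a largest $k$ with $M_k\ge m$. For this $k$, we have $m>M_{k+1}\ge\max\{M_k/8,4^{-k}\}$. It follows that $J\le Cm/\ln(e/m)$.

*The worst-case ratio.* By Theorem 8, the ratio is at most $C\min\{1+\sqrt{TM},\sqrt{M/J}\}$. The bounds on $J$ give the three upper bounds. The examples above match them, with $m=T^{-3/4}$ for $d=1$ and $m=T^{-1/2}$ for $d=2$. For $d\ge3$, the ratio is trivially at least $1$. ∎

**Proof of Theorem 10.** We first find a perturbation of the data that moves the mean but is hard to detect. It lies outside the allowed ball, and we then bring it inside by extrapolation. Constants $c_d,C_d$ depend only on $d$.

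Let $\sigma=1/\epsilon\ge1$, let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and put $p=\mathbb E\gamma_\sigma$ and $\|f\|_*^2=\int f^2/p$. We use Cauchy–Schwarz in the pointwise form
$$
(\mathbb Ef)^2/\mathbb Eq\le\mathbb E[f^2/q],\qquad q>0. \tag{14}
$$

*A perturbation at the scale of the noise.* Let $U_s$ be the uniform law on the ball of radius $s$ centered at $se_1$. For all $\sigma,s>0$,
$$
\int\frac{(U_s*\gamma_\sigma)^2}{\gamma_\sigma+\gamma_s}\le C_d. \tag{15}
$$
If $\sigma\ge s/2$, this follows from (14), because $\int\gamma_\sigma(\cdot-h)^2/\gamma_\sigma=e^{\|h\|^2/\sigma^2}\le e^{16}$ for $\|h\|\le2s$. If $\sigma<s/2$, keep only $\gamma_s$ in the denominator and use $U_s*\gamma_\sigma\le C_ds^{-d}$. With $h\sim U_s$ and $N\sim\mathcal N(0,I)$, the integral is then at most
$$
C_d\,\mathbb Ee^{\|h+\sigma N\|^2/(2s^2)}\le C_d\,e^4\,\mathbb Ee^{\|N\|^2/4},
$$
which depends only on $d$.

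Let $s$ be an independent copy of $\sigma$. Fix $\Lambda\ge1$ with $A:=\mathbb E[s^2\mathbf 1\{s\le\Lambda\}]>0$, and define the finite measure $\nu=\mathbb E[s\mathbf 1\{s\le\Lambda\}U_s]$. It is supported in the ball of radius $2\Lambda$ and has first moment $Ae_1$. Since $2p=\mathbb E[\gamma_\sigma+\gamma_s]$, (14) and (15) give
$$
\|\nu*p\|_*^2\le C_dA. \tag{16}
$$

*Extrapolation.* Let $\nu_\tau$ be the image of $\nu$ under $h\mapsto\tau h$, and put $\Gamma(\tau)=\nu_\tau*p$. In the Hermite expansion $\gamma_\sigma(\cdot-\tau h)=\sum_k\tau^kf_k$, the coefficients satisfy $\int f_k^2/\gamma_\sigma=(\|h\|/\sigma)^{2k}/k!$. Averaging and using (14), we obtain
$$
\Gamma(\tau)=\sum_k\tau^k\Gamma_k,\qquad\|\Gamma_k\|_*\le\nu(\mathbb R^d)\frac{(2\Lambda)^k}{\sqrt{k!}}.
$$
Thus $\Gamma$ is an entire function with values in the Hilbert space with norm $\|\cdot\|_*$.

For $k\ge1$, choose distinct nodes $\tau_0,\dots,\tau_k\in(0,1/(4\Lambda)]$, and let $\lambda_i$ be the Lagrange weights for evaluation at $1$. Interpolation reproduces linear functions, so $\sum_i\lambda_i\tau_i=1$. The remainder formula, applied to inner products with unit vectors, gives
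$$
\Big\|\Gamma(1)-\sum_i\lambda_i\Gamma(\tau_i)\Big\|_*\le\sup_{\tau\in[0,1]}\frac{\|\Gamma^{(k+1)}(\tau)\|_*}{(k+1)!}.
$$
This tends to zero by Cauchy's estimates. Fix $k$ for which it is at most $\|\Gamma(1)\|_*$, and define the signed measure
$$
\Xi=\frac1{2A}\sum_i\lambda_i(\nu_{\tau_i}-\nu_{-\tau_i}).
$$
It is odd, is supported in the ball of radius $1/2$, and has first moment $e_1$. Since $p$ is even, (16) gives $\|\Xi*p\|_*^2\le C_d/A$.

*Two problems.* Use the loss (10) with the data distributions
$$
F_\pm=\big(1-\alpha|\Xi|(\mathbb R^d)\big)\delta_0+\alpha\big(|\Xi|\pm\Xi\big),\qquad\alpha=c_d\sqrt{A/T}.
$$
The measure $\Xi$ does not depend on $T$, so $\alpha|\Xi|(\mathbb R^d)\le1/2$ for large $T$. Then $F_\pm$ are probability measures with means $\pm\alpha e_1$, and $F_\pm*p\ge p/2$.

A plain report is $x_t+\xi_t$ plus a known function of the query. The learner therefore sees the equivalent of $T$ independent draws from $F_\pm*p$. For $c_d$ small enough, the KL divergence between the two experiments is at most
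$$
8T\alpha^2\|\Xi*p\|_*^2\le1/2.
$$
By Pinsker's inequality, on one of the two problems the first coordinate of $\bar w$ fails to have the sign of the mean with probability at least $1/4$. On that event the excess risk is at least $\alpha D$. Hence $\liminf_T\sqrt T\,\mathcal E_T^{\rm plain}\ge c_dD\sqrt A/4$. Letting $\Lambda\to\infty$ completes the proof. ∎

## 5 Future Work

Three questions remain. First, Theorem 10 uses the analyticity of the Gaussian density, and we do not know whether plain protocols can attain the rate of Theorem 2 under Laplace noise. Second, Theorem 10 is asymptotic, and its constant deteriorates with $d$. A finite-sample version would show how many users it takes before rounding matters. Third, for $d\le2$ our algorithm needs i.i.d. levels. It would be useful to attain the same rate for any fixed sequence, with $\mu$ replaced by the empirical distribution of the levels.
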